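# Generic Stability and Smoothness for Risk-Neutral Semivectorial Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a follower with $p$ smooth, possibly nonconvex objectives and compact feasible sets satisfying the linear independence constraint qualification. The leader averages a smooth cost over the follower's weights, which have a bounded density. Let $d$ be the number of leader variables and parameters. After almost every polynomial perturbation of the follower's objectives, of an explicit degree, the leader's value function belongs to $H^s_{\rm loc}$ for all $s<p/2$, and it is $l$ times continuously differentiable if $p>d+2l$. Neither bound depends on the number of follower variables. The value function is continuous everywhere as soon as $d<p+2\nu(p-1)$, where $\nu$ is the least dimension of a face of the feasible sets. Open sets of examples show that none of these three bounds can be improved in general. Existence and stability of upper-level solutions follow from the continuity.

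## 1. Introduction

In a bilevel program, a leader commits to a decision and a follower answers by solving a problem that depends on it. The program is called semivectorial when the follower has several objectives [5]. Its stability is governed by the way in which the efficient solutions of the lower level move with the data.

Tanino [18] gave conditions for the semicontinuity of the efficient solution mapping, and Yu [19] proved that the weakly efficient set of a generic single problem is stable. Li, Tang, Huang and Yang [14] obtained lower semicontinuity of the weakly efficient solution mapping from a uniform gap assumption. They deduced stability of the optimistic bilevel program when this assumption holds at every leader decision. For nonconvex followers such continuity is a serious restriction. Whatever the number of objectives, the optimistic and pessimistic value functions jump on an open set of data (Example 1). Bolte, Lê, Pauwels and Vaiter [4] showed that, even for smooth scalar followers, very general lower semicontinuous functions occur as value functions.

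A leader who does not know the follower's preferences may instead average over them. Giovannelli, Kent and Vicente [11] proposed this risk-neutral model, with random scalarization weights, and differentiated its value function under strict convexity and nonsingularity assumptions. Salas and Svensson [15] proved continuity of a related averaged model for linear followers.

Our purpose is to find how much stability the objectives themselves supply when there is no convexity. Let $\eta$ be the risk-neutral value function, and let $d$ be the number of its arguments. Let $\nu$ be the least dimension of a face of the follower's feasible sets. We assume smooth data, compactness, a constraint qualification and a bounded density of weights (Assumption 2.1). Fix $D\ge\max\{p,4d+3\}$, and add to each objective a polynomial of degree at most $D$ in the follower's variables. For almost every such perturbation, and hence for arbitrarily small ones, we prove:

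(a) $\eta\in H^s_{\rm loc}$ for every $s<p/2$;

(b) $\eta\in C^l$ if $p>d+2l$;

(c) $\eta$ is continuous at every point if $d<p+2\nu(p-1)$.

The perturbation is chosen once, and only the weights are averaged. For instance, $d+3$ generic objectives give the leader a continuous gradient, although the individual responses may jump. Each bound fails on an open set of data when its strict inequality becomes an equality. For (a) and (b), our examples use at least $p-d+1$ follower variables.

Smoothing by averaging goes back to Debreu's discussion of aggregate demand [6]. Sondermann [16] and Araujo and Mas-Colell [2] obtained continuous mean demand by transversality, and our proof of (c) belongs to that tradition. Dierker, Dierker and Trockel [7] obtained continuous differentiability outside a null set. Suggala and Netrapalli [17] proved first-order stability of nonconvex minimizers under random linear tilts of all variables. Azaïs and Wschebor [3] proved higher differentiability of the law of the maximum of a Gaussian process in one variable.

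The obstacle to (a) is that a change of the leader's decision deforms the follower's problem in directions that no change of weights can reproduce. We overcome it with an estimate that exchanges derivatives in the leader's variables, up to order $D$, for derivatives in the polynomial coefficients (Theorem 3.4). Its proof uses Kergin interpolation [13], which was applied to colliding critical points of random fields in [1, 10]. We then adapt the classical $L^2$ estimate for averages over planes [8]; compare also [12].

Section 2 fixes the model and collects standard tools. Section 3 treats the lower level. Section 4 proves the regularity of the value function, its sharpness, and the consequences for solutions. Section 5 concludes.

## 2. Preliminaries

"Smooth" means $C^\infty$, and $\mathbf 1=(1,\dots,1)^\top$. The letters $c,C$ denote positive constants that may change between occurrences.

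### 2.1. Parametric multiobjective program

Let $Z\subset\mathbb R^d$ be open, with $d\ge1$. The vector $z\in Z$ collects the leader's decision and all external parameters. The follower solves
$$\min_y\ f(z,y)=(f_1(z,y),\dots,f_p(z,y))^\top\quad\text{s.t.}\quad y\in K(z),\tag{1}$$
where $K(z)=\{y\in\mathbb R^n\mid g_j(z,y)\le0,\ j=1,\dots,q\}$. The leader's cost is $F(z,y)$.

A feasible $y$ is efficient if no feasible $y'$ satisfies $f(z,y')\le f(z,y)$ and $f(z,y')\neq f(z,y)$. It is weakly efficient if no feasible point is strictly better in all objectives. These points form the sets $E(z)\subset WE(z)$.

Let $\Lambda=\{w\in\mathbb R^p\mid w\ge0,\ w\cdot\mathbf 1=1\}$, with its $(p-1)$-dimensional measure $dw$ (a unit mass if $p=1$). The following assumption is in force throughout.

**Assumption 2.1.**

(i) $F$, $f$ and $g$ are smooth on $Z\times\mathbb R^n$;

(ii) $K$ is locally bounded and has nonempty values;

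(iii) at each feasible point, the gradients $\nabla_yg_j$ of the active constraints are linearly independent;

(iv) $\rho$ is a bounded probability density on $\Lambda$.

By (iii), the points of $K(z)$ with a given active set $J$ form a manifold of dimension $n-|J|$, called a *face*. We write $\nu$ for the least dimension of a nonempty face, over all $z\in Z$. Thus $0\le\nu\le n-1$.

For $D\ge1$, let $P$ be the Euclidean space of polynomials $a(y)=\sum_{1\le|\alpha|\le D}a_\alpha y^\alpha$. For $Q=(Q_1,\dots,Q_p)\in P^p$, put $f^Q=f+Q$, and let $E_Q$ be the corresponding efficient solution mapping. Define
$$S_Q(z,w)=\operatorname*{argmin}_{y\in K(z)}\ w\cdot f^Q(z,y),\qquad \eta_Q(z)=\int_\Lambda\ \min_{y\in S_Q(z,w)}F(z,y)\ \rho(w)\,dw.\tag{2}$$
If all $w_i>0$, then $S_Q(z,w)\subset E_Q(z)$. We call $z$ *determinate* if $S_Q(z,w)$ is a singleton for almost every $w$. At such a point the tie-breaking rule in (2) is irrelevant.

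### 2.2. Basic known facts

A set-valued mapping $\Xi$ is upper semicontinuous (u.s.c.) at $z$ if $z_k\to z$, $y_k\in\Xi(z_k)$ and $y_k\to y$ imply $y\in\Xi(z)$. It is lower semicontinuous (l.s.c.) at $z$ if, whenever $z_k\to z$, each $y\in\Xi(z)$ is a limit of points $y_k\in\Xi(z_k)$. It is continuous if both hold.

**Lemma 2.1.** *Each $z_0\in Z$ is the center of a ball $U\subset Z$ with a smooth map $\Phi:U\times\mathbb R^n\to\mathbb R^n$ such that $\Phi(z,\cdot)$ is a diffeomorphism taking $K(z_0)$ onto $K(z)$.*

*Proof.* The graph $\mathcal K$ of $K$ over a small closed ball $\overline U$ is compact. By (iii), near each point of $\mathcal K$ there are smooth fields $V_1,\dots,V_d$ satisfying
$$\partial_{z_i}g_j+V_i\cdot\nabla_yg_j=0$$
for the indices $j$ active at that point. Shrink these neighborhoods so that the other constraints are negative on them. A finite partition of unity gives compactly supported fields for which the equation with index $j$ holds near $\mathcal K\cap\{g_j=0\}$.

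Let $\Phi(z,\cdot)$ be the time-one map of $\dot y=\sum_i(z-z_0)_iV_i(z_0+\tau(z-z_0),y)$. Along a trajectory, the set of times at which it is feasible is both closed and open. The assertion follows. $\square$

In particular, $K$ is continuous. By Berge's theorem, $S_Q(z,w)$ is u.s.c. in $(Q,z,w)$. Hence its diameter and the minimum in (2) are Borel functions, which justifies our uses of Fubini's theorem.

**Lemma 2.2** (Kergin interpolation [13])**.** *For nodes $Y=(y_1,\dots,y_l)\in(\mathbb R^n)^l$, not necessarily distinct, there is a linear operator $\Pi_Y$ from smooth functions to polynomials of degree at most $l-1$ such that*
$$\varphi(v)=\Pi_Y\varphi(v)+\sum_{e\in\{1,\dots,n\}^l}r_e(Y,v)\prod_{j=1}^l(v-y_j)_{e_j}.\tag{3}$$
*The functions $r_e$ and the coefficients of $\Pi_Y\varphi$ are jointly smooth in their arguments and in any smooth parameters of $\varphi$. For fixed $Y$, such operators acting on different variables commute.*

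*Proof.* Write $\varphi(v)=\varphi(y_1)+\sum_e(v-y_1)_e\int_0^1\partial_e\varphi(y_1+\tau(v-y_1))\,d\tau$. Expand each integral, as a function of $v$, in the same way at $y_2$, and continue up to $y_l$. All coefficients are finite sums of weighted integrals of derivatives of $\varphi$, which gives the last two assertions. $\square$

**Lemma 2.3.** *(a) Let $\varphi$ and $\psi$ be continuous on a nonempty compact set, with values in $\mathbb R$ and $\mathbb R^j$. The function $b\mapsto\min(\varphi+b\cdot\psi)$ is differentiable almost everywhere. Where it is differentiable, its gradient equals $\psi(y)$ for every minimizer $y$.*

*(b) Let $O\subset\mathbb R^i$ be open, and let $G:O\times P^p\to\mathbb R^j$ be smooth. Suppose that $G(s,\cdot)$ is affine and onto for each $s$, and that $i<j$. Then $G(\cdot,Q)$ has no zero for almost every $Q$.*

*Proof.* In (a) the function is finite and concave, and each $\psi(y)$ is a supergradient. In (b) the zero set of $G$ is a manifold of dimension less than $\dim P^p$, so its projection to $P^p$ is null. $\square$

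## 3. Regularity of solution mappings for the multiobjective program

We first show that lower semicontinuity, which can fail robustly, survives at almost every response. We then estimate higher derivatives of the response.

### 3.1. Lower semicontinuity at almost every response

**Example 1.** Let $Z=(-2,2)$, $K=[0,1]$ and $F=y$. Suppose that every $f_i$ differs from $4y(1-y)+zy$ by less than $1/4$. Each point of $[1/3,2/3]$ is strictly dominated by $0$ or by $1$. Moreover, $WE(1)\subset[0,1/3)$ and $WE(-1)\subset(2/3,1]$. By the intermediate value theorem, the infimum and the supremum of $F$ over $E(z)$ or $WE(z)$ are all discontinuous. Since $WE$ is u.s.c., it fails to be l.s.c. somewhere.

**Theorem 3.1.** *Suppose that the following conditions hold:*

*(i) $D\ge4d+3$;*

*(ii) $d<p+2\nu(p-1)$.*

*Then, for almost every $Q$, every $z\in Z$ is determinate. For such $Q$, every $z$ and almost every $w$, the unique $y\in S_Q(z,w)$ is a limit of points $y_k\in E_Q(z_k)$ whenever $z_k\to z$.*

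*Proof.* Condition (ii) forces $p\ge2$. Cover the graph of $K$ by countably many smooth charts $(z,u)\mapsto(z,y(z,u))$, where $u$ is a local coordinate on a face. We write $D_u$ for differentiation in that coordinate.

Polynomials of degree $2M-1$ realize arbitrary values and gradients at $M$ distinct points: use affine functions multiplied by $\prod_{j\ne i}|y-y_j|^2$. Removing constant terms changes neither gradients nor differences of values. We use this fact in two dimension counts.

*Step 1.* Call distinct points $y,y'\in K(z)$ a *tangent pair* if, for some $w\in\Lambda$ with positive entries,
$$f^Q(z,y)=f^Q(z,y'),\qquad w^\top D_uf^Q(z,y)=0,\qquad w^\top D_{u'}f^Q(z,y')=0.\tag{4}$$
If their faces have dimensions $e,e'$, these are $p+e+e'$ equations in the $p-1+e+e'$ unknowns $(w,u,u')$.

Consider $d+1$ tangent pairs at a common $z$, each with its own weight, and with all $2d+2$ points distinct. Counting $z$ among the unknowns, there is one more equation than there are unknowns. By (i), the system is affine and onto as a function of $Q$. Lemma 2.3(b) excludes such a configuration for almost every $Q$.

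*Step 2.* Consider distinct $y,y'\in K(z)$ with
$$f^Q(z,y)=f^Q(z,y'),\qquad D_uf^Q(z,y)=0,\qquad D_{u'}f^Q(z,y')=0.\tag{5}$$
There are $p+p(e+e')$ equations and $d+e+e'$ unknowns. Since $e+e'\ge2\nu$, condition (ii) and Lemma 2.3(b) exclude (5) for almost every $Q$.

*Step 3.* Fix $Q$ outside these null sets, and fix any $z$. The function $v(w)=\min_{K(z)}w\cdot f^Q(z,\cdot)$ is positively homogeneous on $\mathbb R^p$. By Lemma 2.3(a), it is therefore differentiable at almost every $w\in\Lambda$, and at such $w$ all minimizers have objective vector $\nabla v(w)$.

Suppose that the minimizer is not unique on a set $B$ of such weights, with positive entries and positive measure. Each $w\in B$ gives a tangent pair with objective vector $\nabla v(w)$. Pairs with different objective vectors are disjoint, so Step 1 shows that $\nabla v$ takes at most $d$ values on $B$. Thus $\nabla v$ is constant on some $B'\subset B$ of positive measure.

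Take distinct minimizers $y,y'$ for one weight in $B'$. They are then minimizers for every weight in $B'$, so (4) holds for all $w\in B'$. Since $B'$ spans $\mathbb R^p$, we obtain (5), a contradiction.

For the last assertion, choose $y_k\in S_Q(z_k,w)$ and use upper semicontinuity and local boundedness. $\square$

The next example shows that (ii) is sharp, however the follower selects or randomizes among weakly efficient points.

**Example 2.** Let $0\le\nu\le n-1$ and $d=p+2\nu(p-1)$. For larger $d$, freeze the additional variables. Put $F=y_0$ and
$$K=\{(y_0,u,v)\in\mathbb R\times\mathbb R^\nu\times[0,1]^{n-\nu-1}\mid y_0^2+|u|^2\le1\}.$$
The least dimension of a face is $\nu$. Let $z$ consist of $s_1,\dots,s_p\in\mathbb R$ and $b_2^\pm,\dots,b_p^\pm\in\mathbb R^\nu$, and set $b_1^\pm=0$. Choose a smooth $\chi$ equal to $1$ near $1$ and to $0$ near $-1$. Define
$$f_i=-y_0^2+\sum_jv_j+\chi(y_0)(s_i-2b_i^+\cdot u)-2\chi(-y_0)\,b_i^-\cdot u .$$

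At $z=0$, each $f_i$ has exactly the two global minimizers $(\pm1,0,0)$. Both satisfy strict complementarity and the second-order sufficient condition. Let $Z$ be a small ball about $0$, and let $\tilde f$ be $C^2$-close to $f$. By the implicit function theorem, each $\tilde f_i(z,\cdot)$ has just two candidate global minimizers $y_i^\pm(z)$. They lie near $(\pm1,0,0)$ on the face $y_0^2+|u|^2=1$, $v=0$. Denote their $u$-coordinates by $u_i^\pm$ and their values by $m_i^\pm$, and put
$$\Psi(z)=\big((u_i^\pm-u_1^\pm)_{i\ge2},\ (m_i^+-m_i^-)_{i\ge1}\big)\in\mathbb R^d.$$

For $\tilde f=f$ we have $u_i^\pm=b_i^\pm$ and $m_i^+-m_i^-=s_i-|b_i^+|^2+|b_i^-|^2$. Hence $\Psi$ has a nondegenerate zero at $0$. A small $C^2$ change of $f$ produces a small $C^1$ change of $\Psi$, so a nondegenerate zero persists.

On the curve $z(\tau)=\Psi^{-1}(0,\tau\mathbf 1)$, all objectives have the same unique minimizer when $\tau\ne0$. It is $y_1^-$ for $\tau>0$ and $y_1^+$ for $\tau<0$. Thus $WE(z(\tau))$ is a singleton on either side of $\tau=0$, and the leader's cost jumps there.

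### 3.2. Higher derivatives of the response

Fix $U$ and $\Phi$ as in Lemma 2.1. Choose a probability measure with support $K(z_0)$, and let $\sigma_z$ be its image under $\Phi(z,\cdot)$. For $\omega=(z,w,a)\in U\times\mathbb R^p\times P$ and $\beta>0$, put
$$L(\omega,y)=w\cdot f(z,y)+a(y),\qquad d\pi=\frac{e^{-\beta L(\omega,\cdot)}\,d\sigma_z}{\int e^{-\beta L(\omega,\cdot)}\,d\sigma_z}.$$
If $L(\omega,\cdot)$ has a unique minimizer on $K(z)$, then $\pi$ converges weakly to the point mass there as $\beta\to\infty$. We seek estimates that are uniform in $\beta$.

For a smooth function $\varphi(\omega,y_1,\dots,y_k)$ with $y_j\in\mathbb R^n$, define
$$M_k\varphi(\omega)=(-\beta)^{k-1}\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\int\varphi_{\mathcal P}\,d\pi^{\otimes|\mathcal P|}.$$
The sum runs over the partitions $\mathcal P$ of $\{1,\dots,k\}$, and $\varphi_{\mathcal P}$ is obtained by identifying the variables in each block. We write $\operatorname{Sym}$ and $\operatorname{Alt}$ for the average and the signed average over permutations of $y_1,\dots,y_k$. Finally, let
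$$\mathcal X_i=\partial_{z_i}+\sum_jT_i(z,y_j)\cdot\nabla_{y_j},\qquad\text{where } T_i(z,\Phi(z,y))=\partial_{z_i}\Phi(z,y).$$

**Lemma 3.2.** *The following identities hold:*

*(a) $M_k\varphi=M_k\operatorname{Sym}\varphi$ and $M_{k+1}(\varphi\otimes1)=0$;*

*(b) $M_k\varphi=(k-1)!\,\beta^{k-1}\int\varphi\,d\pi^{\otimes k}$ if $\varphi$ vanishes whenever two of the $y_j$ coincide;*

*(c) $\partial_{a_\alpha}M_k\varphi=M_k(\partial_{a_\alpha}\varphi)+M_{k+1}(\varphi\otimes y^\alpha)$ for $1\le|\alpha|\le D$;*

*(d) $\partial_{z_i}M_k\varphi=M_k(\mathcal X_i\varphi)+M_{k+1}(\varphi\otimes\mathcal X_iL)$.*

*Proof.* Symmetry and (b) follow from the definition. For the rest, pull back by $\Phi$, so that the reference measure $\sigma$ is fixed and $\mathcal X_i$ becomes $\partial_{z_i}$. Then $M_k$ is a signed measure depending smoothly on $\omega$. The moment-cumulant formula gives
$$M_k(\varphi_1\otimes\dots\otimes\varphi_k)=(-\beta)^{k-1}\,\partial_{s_1}\cdots\partial_{s_k}\Big|_{s=0}\log\int e^{-\beta L+\sum_js_j\varphi_j}\,d\sigma.$$
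For $k\ge2$ this vanishes if a factor is constant. For fixed factors, its derivative $\partial$ in any coordinate of $\omega$ equals $M_{k+1}(\varphi_1\otimes\dots\otimes\varphi_k\otimes\partial L)$. Signed measures that agree on products are equal, and the product rule finishes the proof. $\square$

Say that $\varphi$ has *type $j$* if it is a finite sum of terms $\psi\,y_i^\alpha$, where $|\alpha|\le j$ and $\psi$ is smooth and independent of $y_i$. The index $i$ may vary between terms. By (a) and (c), if $k\ge2$ and $\varphi$ has type $j\le D$, then $M_k\varphi$ is a finite sum of expressions
$$\partial_{a_\alpha}M_{k-1}\psi-M_{k-1}(\partial_{a_\alpha}\psi),\qquad1\le|\alpha|\le j.\tag{6}$$
For $j=0$ the sum is empty. The next lemma reduces an arbitrary function to such terms and a remainder to which the positivity in (b) applies.

**Lemma 3.3.** *For each $k\ge2$ there is a polynomial $W(y_1,\dots,y_k)\ge0$ with the following properties:*

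*(i) $W$ has type $k-1$ and vanishes whenever two of the $y_j$ coincide;*

*(ii) for every smooth $\varphi$ there is $\varphi_0$ of type $k-2$ such that $|\operatorname{Sym}(\varphi-\varphi_0)|\le CW$ on each compact set, with $C$ depending on $\varphi$ and the set.*

*Proof.* Let $\mathcal A$ be the set of tuples $A=(\alpha_1,\dots,\alpha_k)$ of multi-indices with $|\alpha_i|\le k-1$. Let $\mathcal A_0$ consist of those with $\alpha_1=0$. Put
$$\Delta_A=\det\big[y_j^{\alpha_i}\big]_{i,j=1}^k,\qquad W=\sum_{A\in\mathcal A_0}\Delta_A^2.$$
In $\Delta_A^2$, expand one factor along its row of ones. The $j$th minor is independent of $y_j$, while the other factor has degree at most $k-1$ in $y_j$. This gives the type in (i), and the vanishing is clear. We prove (ii) in three steps.

*Step 1: every smooth alternating function $B$ satisfies $|B|\le CW^{1/2}$ on compact sets.*

First let $B=\Delta_A$ with $A\in\mathcal A$. Evaluate the $k+1$ monomials $1,y^{\alpha_1},\dots,y^{\alpha_k}$ at the points $y_1,y_1,y_2,\dots,y_k$. The resulting determinant is zero. Expanding along its first column expresses $\Delta_A$ as a combination of the $\Delta_{A'}$, $A'\in\mathcal A_0$, with polynomial coefficients. The bound follows.

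For general $B$, fix $Y=(y_1,\dots,y_k)$ and apply $\Pi_Y$ to $B(\omega,v_1,\dots,v_k)$ in each variable $v_i$. The result is an alternating polynomial of degree at most $k-1$ in each $v_i$, and it agrees with $B$ at $v=Y$. It is therefore a linear combination of the $\Delta_A(v)$, $A\in\mathcal A$. By Lemma 2.2 the coefficients are locally bounded in $(\omega,Y)$. Evaluation at $v=Y$ proves the claim.

*Step 2: there are $\varphi_0$ of type $k-2$ and smooth functions $\psi_e$ such that*
$$\varphi=\varphi_0+\sum_e\psi_e\prod_{j<i}(y_i-y_j)_{e_{ij}},\tag{7}$$
*where $e$ runs over the choices of one coordinate for each pair.*

We treat $l=1,\dots,k$ in turn. Before stage $l$, suppose that each remainder term is a smooth function times one factor $(y_i-y_j)_{e_{ij}}$ for every pair meeting $\{1,\dots,l-1\}$. Write such a term as $H\varphi'$, where $H$ is the product of the factors that do not involve $y_l$.

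Apply (3) to $\varphi'$ in the variable $y_l$, using the other $k-1$ variables as nodes and parameters. The polynomial part, multiplied by $H$, has type $k-2$. Each new remainder retains $H$ and has one factor for every pair containing $l$. This completes stage $l$, and the last stage gives (7).

*Step 3.* For a product in (7), put $N_i(v)=\prod_{j<i}(v-y_j)_{e_{ij}}$. The matrix $[N_i(y_l)]_{i,l}$ is triangular, so its determinant is that product. Expand each $N_i$ in monomials of $v$, noting that $N_1=1$. Multilinearity then gives
$$\varphi-\varphi_0=\sum_{A\in\mathcal A_0}\psi_A\Delta_A$$
with smooth $\psi_A$. Since $\Delta_A$ is alternating,
$$\operatorname{Sym}(\varphi-\varphi_0)=\sum_{A\in\mathcal A_0}(\operatorname{Alt}\psi_A)\,\Delta_A.$$
By Step 1, both factors in each summand are bounded in absolute value by $CW^{1/2}$. $\square$

**Theorem 3.4.** *Let $\chi\in C_c^\infty(U\times P)$ and put*
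$$u_\beta(z,w,a)=\chi(z,a)\int F(z,y)\,d\pi(y).$$
*Every derivative of $u_\beta$ in $z$ of order $l$, where $1\le l\le D$, can be written as*
$$\sum_{|\gamma|\le l-1}\partial_a^\gamma m_{\gamma,\beta},\qquad\text{with}\quad\sup_{\beta>0,\ z\in U,\ w\in\Lambda}\ \int_P|m_{\gamma,\beta}(z,w,a)|\,da<\infty.$$
*The functions $m_{\gamma,\beta}$ are smooth and vanish for $(z,a)$ outside a fixed compact subset of $U\times P$.*

*Proof.* Call a family of smooth functions $m_\beta(\omega)$ *controlled* if, for each $R$, the integral $\int_{|a|\le R}|m_\beta|\,da$ is bounded uniformly in $\beta$ and locally uniformly in $(z,w)$. Let $\mathcal C_j$ consist of the finite sums of $a$-derivatives, of order at most $j$, of controlled families. By integration by parts, the integral of a member of $\mathcal C_j$ against a fixed function in $C_c^\infty(P)$ is bounded in the same uniform sense.

Since $\pi$ is a probability measure, $M_1\varphi\in\mathcal C_0$ for every smooth $\varphi$. We claim that
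$$M_k\varphi\in\mathcal C_{k-2}\qquad\text{for all smooth }\varphi\text{ and }2\le k\le D+1.\tag{8}$$
We argue by induction on $k$, taking $\varphi_0$ and $W$ from Lemma 3.3. If $k=2$, then $M_k\varphi_0=0$. If $k\ge3$, then $M_k\varphi_0\in\mathcal C_{k-2}$ by (6) and the induction hypothesis.

Both $\operatorname{Sym}(\varphi-\varphi_0)$ and $W$ vanish when two arguments coincide. Hence Lemma 3.2(a),(b) gives
$$|M_k(\varphi-\varphi_0)|\le C\,M_kW,\qquad M_kW\ge0,$$
locally uniformly in $\omega$, with $C$ independent of $\beta$.

Now $W$ has type $k-1\le D$. By (6) and what is already known about $M_{k-1}$, the family $M_kW$ belongs to some $\mathcal C_j$. Its integrals against nonnegative cutoff functions are therefore uniformly bounded. Being nonnegative, $M_kW$ is controlled. So is $M_k(\varphi-\varphi_0)$, and (8) follows.

Finally, $u_\beta=M_1(\chi F)$. By Lemma 3.2(d), a derivative of order $l$ has the form $\sum_{k=1}^{l+1}M_k\varphi_k$, with smooth $\varphi_k$ independent of $\beta$. It thus belongs to $\mathcal C_{l-1}$. To obtain compact supports, multiply by a cutoff equal to one near the support of $\chi$ and use the Leibniz rule. $\square$

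## 4. Stability for risk-neutral semivectorial bilevel programs

Write $z=(t,x)\in\mathbb R^r\times\mathbb R^m$, so that $d=r+m$. For $t$ in an open set $T\subset\mathbb R^r$, the leader solves
$$\min_{x\in X(t)}\ \eta_Q(t,x),\tag{9}$$
where the graph of $X$ is contained in $Z$. We denote the optimal value by $\theta_Q(t)$ and the solution set by $\Omega_Q(t)$.

### 4.1. Regularity of the value function

Regard $Q$ as a matrix with columns $Q_i$, so that $Qw=\sum_iw_iQ_i\in P$. Matrices carry the Frobenius norm. The next lemma is a version of the smoothing estimate for integrals over planes [8].

**Lemma 4.1.** *Let $v$ be smooth and compactly supported on $\Lambda\times P$, and let $\hat v(w,\xi)$ be its Fourier transform in $a$. Then*
$$\int_{P^p}\Big|\int_\Lambda v(w,Qw)\rho(w)\,dw\Big|^2e^{-|Q|^2/2}\,dQ\le C\int_\Lambda\int_P\frac{|\hat v(w,\xi)|^2}{(1+|\xi|)^{p-1}}\,d\xi\,dw,$$
*with $C$ independent of $v$.*

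*Proof.* Use Fourier inversion and the identity $\xi\cdot Qw=\langle Q,\xi w^\top\rangle$, and then integrate in $Q$. The left side is at most
$$C\int|\hat v(w,\xi)|\,|\hat v(w',\xi')|\,e^{-|B|^2/2}\,d\xi\,dw\,d\xi'\,dw',\qquad B=\xi w^\top-\xi'w'^\top.$$
We have $B\mathbf 1=\xi-\xi'$ and $\xi(w-w')^\top=B-(\xi-\xi')w'^\top$. Consequently,
$$|B|^2\ge c\big(|\xi-\xi'|^2+|\xi|^2|w-w'|^2\big).$$
Since $\dim\Lambda=p-1$, the integral of $e^{-|B|^2/2}$ in $(\xi',w')$ is at most $C(1+|\xi|)^{1-p}$. Bound the product of the two Fourier transforms by half the sum of their squares, and use the symmetry of the kernel. $\square$

**Theorem 4.2.** *Let $D\ge p$. For almost every $Q\in P^p$, almost every $z$ is determinate, and*
$$\eta_Q\in H^s_{\rm loc}(Z)\qquad\text{for every }s<p/2.$$

*Proof.* Fix $U$ as in Lemma 2.1, a function $\chi_1\in C_c^\infty(U)$, and $R>0$. Choose $\chi_2\in C_c^\infty(P)$ equal to one for $|a|\le R$. Form $u_\beta$ with $\chi=\chi_1\chi_2$, and extend it by zero to $z\in\mathbb R^d$. For $0<h\le1$, let $\delta_h$ be the forward difference with step $h$ in a fixed coordinate $z_i$. The constants below do not depend on $\beta,h,z,w$.

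*Step 1.* Put $v(w,a)=\delta_h^pu_\beta(z,w,a)$. This function is uniformly bounded and is supported in a fixed compact set. It equals the integral over $[0,h]^p$ of translates of $\partial_{z_i}^pu_\beta$. Theorem 3.4 therefore gives
$$v=\sum_{|\gamma|\le p-1}\partial_a^\gamma v_\gamma,\qquad\|v_\gamma(w,\cdot)\|_{L^1}\le Ch^p.$$

For $\lambda\ge1$, let $G_\lambda$ be the Gaussian on $P$ with Fourier transform $e^{-|\xi|^2/\lambda^2}$. Then $\|\partial^\gamma G_\lambda\|_{L^1}\le C\lambda^{|\gamma|}$. By Plancherel's theorem,
$$\int_{|\xi|\le\lambda}|\hat v|^2\,d\xi\le C\int v\,(G_\lambda*v)\,da\le C\|v\|_{L^\infty}\|G_\lambda*v\|_{L^1}\le Ch^p\lambda^{p-1}.\tag{10}$$
It follows that
$$\int_P(1+|\xi|)^{1-p}|\hat v|^2\,d\xi\le Ch^p\log(2/h).\tag{11}$$
Indeed, for $p=1$ let $\lambda\to\infty$ in (10). For $p\ge2$, the unit ball and each dyadic shell up to radius $h^{-p}$ contribute at most $Ch^p$ by (10). The remaining region contributes at most $Ch^p\|v\|_{L^2}^2\le Ch^p$.

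*Step 2.* Fix $(z,w)$. Lemma 2.3(a), applied to the linear coefficients of $a$, shows that $L(\omega,\cdot)$ has a unique minimizer for almost every $a$. The map $Q\mapsto Qw$ is onto. By Fubini's theorem, each fixed $z$ is therefore determinate for almost every $Q$. A second use of Fubini's theorem proves the first assertion.

If $|Q|\le R$ and $z$ is determinate, dominated convergence gives
$$\int_\Lambda u_\beta(z,w,Qw)\rho(w)\,dw\longrightarrow\chi_1(z)\eta_Q(z)\qquad(\beta\to\infty).$$
Apply this at the $p+1$ points that enter $\delta_h^p$. Lemma 4.1, estimate (11) and Fatou's lemma yield, for every $z$,
$$\int_{|Q|\le R}\big|\delta_h^p(\chi_1\eta_Q)(z)\big|^2\,dQ\le Ch^p\log(2/h).\tag{12}$$

*Step 3.* Let $0<s<p/2$. The left side of (12) vanishes for $z$ outside a fixed bounded set. Integrate (12) in $z$, and then against $h^{-1-2s}dh$ on $(0,1)$. The result is finite. For real $\zeta$ with $|\zeta|\ge1$,
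$$\int_0^1|e^{\mathrm ih\zeta}-1|^{2p}h^{-1-2s}\,dh\ge c|\zeta|^{2s}.$$
Also $\chi_1\eta_Q$ is bounded in $L^2$, uniformly in $Q$. Plancherel's theorem and summation over the coordinates $z_i$ now give
$$\int_{|Q|\le R}\|\chi_1\eta_Q\|_{H^s}^2\,dQ<\infty.$$
Countably many choices of $U$, $\chi_1$, $R$ and $s$ complete the proof. $\square$

Together with Theorem 3.1, this gives conclusions valid at every parameter.

**Theorem 4.3.** *Let $D\ge\max\{p,4d+3\}$. For almost every $Q$ the following statements hold:*

*(i) if $d<p+2\nu(p-1)$, then $\eta_Q$ is continuous on $Z$;*

*(ii) if $l\ge0$ is an integer, $0\le\kappa<1$ and $l+\kappa<(p-d)/2$, then $\eta_Q\in C^{l,\kappa}_{\rm loc}(Z)$. In particular, $\eta_Q\in C^l(Z)$ when $p>d+2l$.*

*Proof.* In (i), every $z$ is determinate by Theorem 3.1. Let $z_k\to z$. For almost every $w$, the sets $S_Q(z_k,w)$ converge to the singleton $S_Q(z,w)$. Dominated convergence in (2) proves continuity.

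In (ii), Theorem 4.2 and the Sobolev embedding theorem show that $\eta_Q$ agrees almost everywhere with a function in $C^{l,\kappa}_{\rm loc}$. Since $d<p$, part (i) applies, so the two functions agree everywhere. $\square$

Example 2 shows that (i) is sharp. We now prove the sharpness of the other bounds.

**Theorem 4.4.** *Let $p,d\ge1$ and $n\ge\max\{1,p-d+1\}$, and suppose that $\rho$ is bounded below by a positive constant. For $Z=(-1,1)^d$ there are a fixed box $K$, a linear $F$ and a polynomial $f$ with the following property. For every smooth $\tilde f$ sufficiently $C^2$-close to $f$ on $Z\times K$, the risk-neutral value function $\eta$ of $\tilde f$ satisfies:*

*(i) $\eta\notin H^{p/2}_{\rm loc}(Z)$;*

*(ii) $\eta\notin C^l(Z)$ if $p\le d+2l$, and $\eta\notin C^{l,\kappa}_{\rm loc}(Z)$ if $l+\kappa>(p-d)/2$.*

*Proof.* Assume first that $d\le p$, and put $k=p-d$. Write
$$y=(y_0,u,v)\in K=[0,1]\times[-2,2]^k\times[0,1]^{n-k-1},\qquad F=y_0.$$
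With $e_1,\dots,e_p$ the standard basis of $\mathbb R^p$, define $A_0z=\sum_{j\le d}z_je_j$ and $B_0u=\sum_{i\le k}u_i(e_{d+i}-e_1)$. The matrix $[A_0\ B_0]$ is invertible. Set
$$f=\Big[y_0(1-y_0)+\tfrac12(1-y_0)|u|^2+y_0\sum_i(u_i+2)+\sum_iv_i\Big]\mathbf 1+y_0A_0z-(1-y_0)B_0u.$$

*Step 1.* For $w\in\Lambda$, the function $w\cdot\tilde f$ is strictly increasing in each $v_i$ and strictly concave in $y_0$. On $y_0=1$ it is strictly increasing in each $u_i$. Thus a minimizer is either the vertex $b=(1,-2\cdot\mathbf 1,0)$ or a point $(0,u,0)$. Put
$$\psi(z,u)=\tilde f(z,b)-\tilde f(z,(0,u,0)),\qquad H(z,w)=\max_{u\in[-2,2]^k}w\cdot\psi(z,u).$$
The leader's cost is $1$ when $H<0$ and $0$ when $H>0$.

For $\tilde f=f$ we have $\psi=A_0z+B_0u-\frac12|u|^2\mathbf 1$. By the inverse function theorem, the perturbed $\psi$ has a zero $(z^*,u^*)$ near the origin, and $B=D_u\psi(z^*,u^*)$ is close to $B_0$. The Hessian of $w\cdot\psi$ in $u$ lies between $-2I$ and $-\frac12I$. Hence
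$$\tfrac14|B^\top w|^2\le H(z^*,w)\le|B^\top w|^2,\tag{13}$$
where the lower bound comes from $u=u^*+\frac12B^\top w$.

*Step 2.* If $|B_0^\top w|\le1/(2p)$, then $\sum_{j\le d}w_j\ge1/(2p)$. Consequently, for $\tilde f$ close enough to $f$,
$$w\cdot D_z\psi(z,u)\vartheta\ge\frac1{4p}\qquad\text{whenever }|B^\top w|\le\frac1{4p}\text{ and }\vartheta\in(1,2)^d.$$
For these weights and small $\tau>0$, (13) gives
$$H(z^*+\tau\vartheta,w)>0,\qquad H(z^*-\tau\vartheta,w)\le|B^\top w|^2-\frac{\tau}{4p}.$$
For all other weights, $H(z^*,w)\ge1/(64p^2)$, so $H$ stays positive near $z^*$.

The map $w\mapsto B^\top w$ sends the affine hull of $\Lambda$ onto $\mathbb R^k$ and vanishes at a relative interior point of $\Lambda$. Indeed, this holds for $B_0$ at the barycenter, and it persists under small changes. Therefore, uniformly in $\vartheta\in(1,2)^d$ and for small $\tau>0$,
$$\eta(z^*+\tau\vartheta)=0,\qquad\eta(z^*-\tau\vartheta)\ge c\tau^{k/2}.\tag{14}$$

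*Step 3.* Choose a smooth $\phi$ with compact support in $(-2,-1)^d\cup(1,2)^d$. Take it nonnegative and not identically zero on the first cube, and adjust it on the second so that all its moments of order at most $p$ vanish. For a function $G$, put
$$J_\tau G=\int G(z^*+\tau\vartheta)\phi(\vartheta)\,d\vartheta.$$
By (14), $J_\tau\eta\ge c\tau^{k/2}$.

On the other hand, the Cauchy–Schwarz inequality gives
$$|J_\tau G|\le C\|G\|_{H^{p/2}}\Big(\int|\zeta|^{-p}|\hat\phi(\tau\zeta)|^2\,d\zeta\Big)^{1/2}\le C\tau^{k/2}\|G\|_{H^{p/2}}.$$
For $G\in C_c^\infty$ we have $J_\tau G=O(\tau^{p+1})$. By density, $J_\tau G=o(\tau^{k/2})$ for every $G\in H^{p/2}(\mathbb R^d)$. Applying this to a cutoff of $\eta$ proves (i). Under either regularity in (ii), Taylor's formula would likewise give $J_\tau\eta=o(\tau^{k/2})$. This proves (ii).

If $d>p$, use the example for $d=p$ with dummy variables. For each fixed value of those variables, the slice of $\eta$ is neither continuous nor of class $H^{p/2}$ on a fixed neighborhood of the origin. Almost every slice of an $H^{p/2}$ function belongs to $H^{p/2}$, so both assertions follow. $\square$

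### 4.2. Existence and stability of solutions

**Theorem 4.5.** *Suppose that the following conditions hold:*

*(i) $D\ge\max\{p,4d+3\}$ and $r+m<p+2\nu(p-1)$;*

*(ii) $X$ is continuous and locally bounded on $T$, with nonempty values.*

*Then, for almost every $Q$, the function $\theta_Q$ is continuous, and $\Omega_Q$ is nonempty and u.s.c. at every $t\in T$. For each such $Q$ and almost every $b\in\mathbb R^m$, replacing $F$ by $F+b\cdot x$ makes the solution mapping single-valued and l.s.c. at almost every $t$.*

*Proof.* The first assertion follows from Theorem 4.3(i) and Berge's theorem. The replacement changes $\eta_Q$ to $\eta_Q+b\cdot x$. For each $t$, Lemma 2.3(a) gives a unique solution for almost every $b$. The diameter of the solution set is upper semicontinuous in $(t,b)$, so Fubini's theorem applies. Finally, a locally bounded u.s.c. mapping with nonempty values is l.s.c. wherever its value is a singleton. $\square$

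## 5. Conclusions

Under Assumption 2.1, each objective of a generic nonconvex follower contributes half a Sobolev derivative to the risk-neutral value function, up to the endpoint $p/2$. The same estimate yields $C^l$ regularity for $p>d+2l$. Continuity, and with it existence and stability of solutions, holds in the range $d<p+2\nu(p-1)$.

These conclusions concern the risk-neutral model, in which the follower chooses supported efficient points. Example 1 shows that generic continuity is false for the optimistic model of [14]. Two cases remain open. We do not know the best generic exponent when $n<p-d+1$, nor whether the endpoint Hölder exponent $(p-d)/2$ is attained when $p-d$ is positive and odd.
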